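\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\Nc}{N_{\mathrm c}}
\newcommand{\Ng}{N_{\mathrm{grad}}}
\newcommand{\Nr}{N_{\mathrm{rot}}}

\title{Minimax Drift Estimation for Nonlinear Fractional Vasicek-Type Processes:\\
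Continuous, High-Frequency and Small Fixed-Step Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how much accuracy is lost through discrete sampling in the nonparametric estimation of the drift of $dX_t=f(X_t)\,dt+dB^H_t$ in $\R^d$, for every known Hurst index $H\in(0,1)$. The drift is contracting, is affine outside a given ball, and has Sobolev smoothness $\beta$ above an explicit threshold depending on $H$ and $d$. The path is observed $n$ times up to $T=n\Delta$. The step $\Delta$ is below a constant depending on the class, but need not tend to zero. For $d\ge2$ the minimax rate in local $L^2$ norm is
\[
T^{-\frac{\beta}{2\beta+d+1/H-2}}+T^{H-1}+\bigl(\Delta^{1+2H}/T\bigr)^{\frac{\beta}{2\beta+d+2/H}} .
\]
For gradient drifts, and in particular for $d=1$, the last term is replaced by $n^{-\beta/(2\beta+d+2/H-2)}$. Thus rotational drifts are no harder to estimate than gradient drifts from a continuous record, but they cost one more derivative at a fixed step. The rates are attained by moment-type estimators. Both bounds rest on integration by parts along translations of the path.

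\medskip
\noindent\textbf{Keywords:} Fractional Vasicek process; nonparametric drift estimation; minimax rates; discrete observations; non-reversible dynamics; Malliavin calculus.

\noindent\textbf{MSC 2020:} 62M09; 62G05; 62C20; 60G22; 60H07.
\end{abstract}

\section{Introduction}\label{sec:intro}

The fractional Vasicek process $dX_t=a(b-X_t)\,dt+dB^H_t$ combines a linear restoring force with a fractional Brownian motion (fBm) \cite{MVN}. It is a common model for mean-reverting quantities with memory, such as rough volatility \cite{GJR}. Here we allow the restoring force to be nonlinear and multidimensional:
\begin{equation}\label{eq:model}
X_0=0,\qquad dX_t=f(X_t)\,dt+dB^H_t,\qquad t\ge0 .
\end{equation}
The fBm $B^H$ takes values in $\R^d$ and $H\in(0,1)$ is known. The drift $f$ is contracting, and is the sum of an unknown affine map and an unknown smooth field supported in a given ball. We observe $X$ on $[0,T]$, or at the times $t_i=i\Delta$, $0\le i\le n$, with $T=n\Delta$. We ask how much the second observer loses compared with the first.

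For linear drifts this question is usually studied one estimator at a time, by bounding a discretization error \cite{HNZ,EC}. Our starting point is the work of Douissi \cite{Douissi}, who estimates $(a,b)$ from the empirical mean and variance and, for $H\le\frac12$, bounds their discretization error by a term of order $\Delta^{H+1/2}T^{-1/2}$. For nonlinear parametric drifts, Panloup, Tindel and Varvenne \cite{PTV} match the stationary law at a fixed step, and Haress and Richard \cite{HR} add the law of the increments. Both assume identifiability, which they verify for linear drifts and small perturbations of them. Local asymptotic normality for continuous records is studied in \cite{LNT,Chiba}. Nonparametric drift estimators were proposed in \cite{Saussereau,CM}, and estimators of the stationary density in \cite{BKPV,ANPS}.

More is known for $H=\frac12$. The drift is then estimated at the regression rate from a continuous record \cite{DR}, and from a sample whose step tends to zero fast enough \cite{Hoffmann,CGR}. Gobet, Hoffmann and Rei\ss{} \cite{GHR} showed that at a fixed step the problem becomes ill-posed, and found the optimal rates for scalar reflected diffusions; see also \cite{NS}. Chorowski \cite{Chorowski} estimates a scalar volatility optimally in both regimes, and Nickl \cite{Nickl} treats multidimensional diffusions in divergence form at a fixed step. These fixed-step results use the spectral theory of a reversible Markov process. To our knowledge, the minimax rate for a non-gradient drift at a fixed step was not known even for $H=\frac12$.

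We construct moment-type estimators from the empirical characteristic function, weighted by one increment, and prove that they are rate optimal. The results hold on the class $\cC$ of Section~\ref{sec:class}, for $\Delta\le\Delta_0$ with $\Delta_0$ depending on the class, and for Sobolev smoothness
\begin{equation}\label{eq:beta0}
\beta\ge\beta_0:=\max\Bigl\{\frac{3d}2+\frac1H+7,\ \frac1H\Bigl(d+\frac2H+4\Bigr)\Bigr\}.
\end{equation}
The upper bounds need only the first of these two thresholds.
\begin{itemize}
\item \emph{Continuous observation.} The benchmark is the minimax rate $T^{-\beta/(2\beta+d+1/H-2)}+T^{H-1}$. It is the same for gradient and for general drifts (Theorem~\ref{thm:cont}).
\item \emph{Discrete observation.} Our main result, Theorem~\ref{thm:main}, states that sampling adds to this rate exactly the term
\[
n^{-\frac{\beta}{2\beta+d+2/H-2}}\ \text{ for gradient drifts},\qquad
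\bigl(\Delta^{H+1/2}T^{-1/2}\bigr)^{\frac{2\beta}{2\beta+d+2/H}}\ \text{ for general drifts, }d\ge2 .
\]
No relation between $\Delta$ and $T$ is assumed. The discretization term of \cite{Douissi} thus reappears as the noise level of an inverse problem of degree $1/H$. For $H\le\frac12$, sampling leaves the rate unchanged if and only if $T\Delta^{1+H(2\beta+d-2)}$ stays bounded. For $H=\frac12$ and a fixed step the two rates are $n^{-\beta/(2\beta+d+2)}$ and $n^{-\beta/(2\beta+d+4)}$ (Corollary~\ref{cor:main}).
\item \emph{Technical tools.} We prove a Lipschitz stability estimate which recovers the drift from stationary moments, uniformly in $\Delta\le\Delta_0$ (Proposition~\ref{prop:stab}). We also bound the information in the non-Markovian sample without a formula for its likelihood (Proposition~\ref{prop:info}).
\end{itemize}

The exponents have a simple heuristic explanation. Perturb the drift by a wave of spatial frequency $N$. The path forgets the phase of the wave after a time $N^{-1/H}$, which is the averaging effect studied in \cite{CG}. Hence only stretches of that length next to the observation times leave a trace in the sample, in the form of a displacement of size $N^{-1/H}$. A gradient wave compresses mass and changes the density by $N^{1-1/H}$. A divergence-free wave does not, and has to be detected against increments of size $\Delta^H$.

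Some restriction on the step is necessary. For $H=\frac12$ and $d=2$, the drifts $-ax$ and $-ax+2\pi\Delta^{-1}x^\perp$ produce samples with the same law; this is the aliasing phenomenon of \cite{Phillips}. Our $\Delta_0$ comes from a compactness argument and is not explicit. We do not claim that the threshold \eqref{eq:beta0} is optimal, and the estimators use the parameters of the class.

Section~\ref{sec:prelim} sets up the model and the integration by parts formula. Section~\ref{sec:est} constructs the estimators and bounds their risk. Sections~\ref{sec:cont} and~\ref{sec:disc} prove the matching lower bounds. The Appendix contains the estimates on the stationary law and the compactness argument.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\kappa:=1/H$, $\Delta\le1\le T$ and $\jb\xi=(1+|\xi|^2)^{1/2}$. We write $\hat g(\xi)=\int e^{-i\xi\cdot x}g(x)\,dx$ and $\|g\|_\alpha=\|\jb\xi^\alpha\hat g\|_{L^2(\R^d)}$. Constants $c,C$, including those in $O(\cdot)$ and $\asymp$, depend only on $H$, $d$, the parameters $(\beta,R,\lambda)$ of the class, and the order of the moments involved.

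\subsection{Fractional Brownian motion and its Gaussian space}

Let $W$ be a two-sided Brownian motion in $\R^d$, and let $\cF_t$ be generated by its increments before $t$. We use the representation \cite{MVN}
\[
B^H_t=\int_\R K(t,u)\,dW_u,\qquad K(t,u)=c_H\bigl[(t-u)_+^{H-1/2}-(-u)_+^{H-1/2}\bigr].
\]
Let $\cK=(c_H\Gamma(H+\frac12))^{-1}I_+^{1/2-H}$, where $I_+^\alpha$ is the left-sided Liouville integral, a derivative if $\alpha<0$. The following facts are classical \cite{SKM,Hairer}.
\begin{itemize}
\item \textbf{Shifts.} Adding $\cK v\,dt$ to $dW$ adds $v\,dt$ to $dB^H$. Dually, $\int\cK^*h\,dB^H=\int h\,dW$ for $h\in C_c^\infty(\R)$.
\item \textbf{Norm.} The operator $\cK$ is a causal convolution whose multiplier has modulus $c|\omega|^{H-1/2}$. Put $\langle v,v'\rangle_*=\int\cK v\cdot\cK v'\,dt$ and $\|v\|_*=\|\cK v\|_{L^2(\R)}$. Then
\begin{equation}\label{eq:norm}
\|v\|_*^2=c\times\begin{cases}\iint v_t\cdot\bar v_u\,|t-u|^{-2H}dt\,du&H<\frac12,\\[2pt]
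\int|v_t|^2dt&H=\frac12,\\[2pt]
\iint|v_t-v_u|^2\,|t-u|^{-2H}dt\,du&H>\frac12.\end{cases}
\end{equation}
\item \textbf{Memory.} Away from the origin the kernel of $\cK$ is $O(t^{-H-1/2})$. So, if $v$ vanishes after time $t$,
\begin{equation}\label{eq:tail}
\|\cK v\|_{L^2(t+L,\infty)}\le CL^{-H}\|v\|_{L^1(\R)},\qquad L>0 .
\end{equation}
\end{itemize}
For an adapted process $v$ with compact support put $M(v)=\int\cK v\cdot dW$. If $v$ is real and $\E\exp(\frac12\|v\|_*^2)<\infty$, Girsanov's theorem gives
\begin{equation}\label{eq:girsanov}
\E\Bigl[G\Bigl(W+\int\cK v\Bigr)\,\mathcal E(v)\Bigr]=\E[G(W)],\qquad \mathcal E(v):=e^{-M(v)-\|v\|_*^2/2}.
\end{equation}

\subsection{The class of drifts and the stationary solution}\label{sec:class}

Fix $0<\lambda<R$ and $\beta\ge\frac32d+\kappa+7$. For an affine map $f^{\mathrm a}$ put $|f^{\mathrm a}|=|f^{\mathrm a}(0)|+|\nabla f^{\mathrm a}|$, with the operator norm on matrices. The class $\cC$ consists of the fields $f=f^{\mathrm a}+f^{\mathrm c}$, with $f^{\mathrm a}$ affine, such that
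\[
\operatorname{supp}f^{\mathrm c}\subset\{|x|\le R\},\qquad|f^{\mathrm a}|+\|f^{\mathrm c}\|_\beta\le R,\qquad y\cdot\nabla f(x)y\le-\lambda|y|^2\quad(x,y\in\R^d).
\]
It is convex. Let $\cC^\nabla$ be the subclass of gradient fields; for $d=1$ the two classes coincide. The loss is the $L^2$ norm $\|\cdot\|_\BB$ on $\BB=\{|x|<2R\}$. On differences of elements of $\cC$ it is equivalent to $|f^{\mathrm a}|+\|f^{\mathrm c}\|_0$.

Let $p_\beta$ be the largest integer smaller than $\beta-d/2$. By the Sobolev embedding, the derivatives of $f\in\cC$ of orders $1,\dots,p_\beta$ are continuous and uniformly bounded. We set
\[
p:=\lceil d+\kappa\rceil+5\le p_\beta-1 .
\]

The equation has a unique stationary solution $Z=Z^f$, the limit of the solutions started at a time tending to $-\infty$ \cite{GKN,Hairer}. The variable $Z_t$ is a function of the increments of $B^H$ before $t$. Contraction gives
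\begin{equation}\label{eq:contr}
|X_t-Z_t|\le e^{-\lambda t}|Z_0|,\qquad|Z^{f_1}_t-Z^{f_0}_t|\le\int_{-\infty}^te^{-\lambda(t-u)}|(f_1-f_0)(Z_u^{f_1})|\,du .
\end{equation}
Comparing in this way with a fractional Ornstein--Uhlenbeck process shows that $|Z_t|$ and $|X_t|$ have Gaussian tails, uniformly in $t$ and $f$. So do the ratios $|Z_t-Z_u|/|t-u|^H$ and $|X_t-X_u|/|t-u|^H$. By Lemma~\ref{lem:density}, $Z_0$ has a density $\rho_f$.

In the rest of this section $X$ stands for either process. For the process \eqref{eq:model}, all perturbations are supported in $[0,\infty)$. We define $J_{t,u}$, $u\le t$, by $\partial_tJ_{t,u}=\nabla f(X_t)J_{t,u}$ and $J_{u,u}=\Id$.

\subsection{Integration by parts along translations of the path}

We use a version of Bismut's approach to integration by parts \cite{Bismut}. Call $v_t=A(t,X_t)\one_I(t)$ \emph{admissible} if, for some scale $r\in(0,1]$, $I$ is an interval of length at most $4r$ and
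\[
|A|+r|\partial_tA|+|\nabla_xA|\le Cr^{H-1}\quad\text{on }I\times\R^d .
\]

\begin{lemma}\label{lem:adm}
For admissible $v$, all exponential moments of $\|v\|_*^2$ are bounded, uniformly in $r$ and $I$. Hence $M(v)$, $\mathcal E(v)$ and $\langle v,v'\rangle_*$ are bounded in every $L^q$, $q<\infty$.
\end{lemma}

\begin{proof}
For $H\le\frac12$, \eqref{eq:norm} gives $\|v\|_*\le C$. Let $H>\frac12$. The pairs with one point outside $I$ contribute $O(1)$ to \eqref{eq:norm}. On $I^2$,
\[
|v_t-v_u|^2\le Cr^{2H-2}\bigl(r^{-2}|t-u|^2+|X_t-X_u|\bigr).
\]
So $\|v\|_*^2$ is at most $C$ plus $C$ times a weighted average of $|X_t-X_u|/|t-u|^H$, and Jensen's inequality applies. The last claim follows from the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities.
\end{proof}

Fix a smooth function $\zeta$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. The \emph{bump} with centre $t^*$, scale $r\in(0,1]$ and unit direction $e$ is
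\[
\ell(t)=r^H\zeta\bigl((t-t^*)/r\bigr)e .
\]
The shift \eqref{eq:girsanov} with $v=z\dot\ell-f(X+z\ell)+f(X)$ turns the solution $X$ into $X+z\ell$ exactly. This $v$ is admissible for $|z|\le1$. We write $\partial_\ell G$ for the derivative at $z=0$ of the shifted variable $G$, taken in every $L^q$. For a functional of $X$ it is the directional derivative along $\ell$. With $v^\ell:=\dot\ell-\nabla f(X)\ell$ we have
\begin{equation}\label{eq:rules}
\partial_\ell M(v)=M(\partial_\ell v)+\langle v,v^\ell\rangle_*,\qquad
\partial_{\ell_1}\cdots\partial_{\ell_i}v^\ell=-\nabla^{i+1}f(X)[\ell,\ell_1,\dots,\ell_i]\quad(i\ge1).
\end{equation}
For $i\le p_\beta-2$ the last process is admissible at the smallest of the scales involved. The difference quotients converge in $\|\cdot\|_*$ by dominated convergence in \eqref{eq:norm}.

Let $[G]_k$ be the supremum of $\|\partial_{\ell_1}\cdots\partial_{\ell_i}G\|_{L^4}$ over $0\le i\le k$ and all bumps. From $\partial_\ell J_{t,u}=\int_u^tJ_{t,r}\nabla^2f(X_r)[\ell(r)]J_{r,u}\,dr$ and $|\ell(t)-\ell(u)|\le C|t-u|^H$ we get
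\begin{equation}\label{eq:J}
[J_{t,u}]_p\le Ce^{-\lambda(t-u)},\qquad[J_{t,u}-\Id]_p\le C(t-u),\qquad[X_t-X_u]_p\le C|t-u|^H .
\end{equation}
The first two bounds even hold with $L^\infty$ in place of $L^4$.

\begin{lemma}[Oscillation]\label{lem:osc}
Let $\Theta=\sum_j\xi_j\cdot X_{u_j}$ be a finite sum, let $\ell$ be a bump, and put $\omega=\sum_j\xi_j\cdot\ell(u_j)$. Let $\cG$ be either $\cF_t$, where $\ell=0$ on $(-\infty,t]$, or the $\sigma$-field generated by values of $X$ at zeros of $\ell$. Put $\mathcal A_\ell G=G\,M(v^\ell)-\partial_\ell G$. Then
\begin{equation}\label{eq:ibp}
i\omega\,\E[e^{i\Theta}G\mid\cG]=\E[e^{i\Theta}\mathcal A_\ell G\mid\cG].
\end{equation}
Consequently $\|\E[e^{i\Theta}G\mid\cG]\|_{L^2}\le C(1+|\omega|)^{-p}[G]_p$.
\end{lemma}

\begin{proof}
An event $E\in\cG$ is invariant under the shift. Apply \eqref{eq:girsanov} to $\one_Ee^{i\Theta}G$ and differentiate at $z=0$ to get \eqref{eq:ibp}. Then iterate $p$ times. By \eqref{eq:rules} and Lemma~\ref{lem:adm}, $\|\mathcal A_\ell^pG\|_{L^2}\le C[G]_p$.
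\end{proof}

\section{Moment-type estimators}\label{sec:est}

For $\eta\in\R^d$ let $s=s(\eta)$ be the smallest multiple of $\Delta$ which is at least $\jb\eta^{-\kappa}$. Thus $s\asymp\Delta+\jb\eta^{-\kappa}$ and $s\le2$. We use the path functionals
\[
F^0_\eta(x)=e^{-i\eta\cdot x_0},\qquad F^1_\eta(x)=e^{-i\eta\cdot x_0}(x_s-x_0).
\]
Let also $(\Phi_k)_{k\ge1}$ enumerate the functionals $\exp(i\sum_j\xi_j\cdot x_{u_j})$ with finitely many rational $\xi_j$ and rational $u_j\ge0$. Let $\Phi_k^\Delta$ be $\Phi_k$ with its times rounded up to the grid. For any of these functionals $F$, put $\M_fF=\E F(Z^f)$, and let $\M_nF$ be the average of $F(X_{t_i+\cdot})$ over the $t_i\in[T/4,T/2]$.

Given a frequency $N\ge1$ and an integer $k_0$, define the seminorms
\begin{align*}
\cD^\nabla(\M)&=\bigl\|\jb\eta^{\kappa-1}\M F^0_\eta\bigr\|_{L^2(|\eta|\le2N)}+\sum_{k\le k_0}|\M\Phi_k^\Delta|,\\
\cD(\M)&=\cD^\nabla(\M)+\bigl\|\jb\eta^{\kappa}\bigl(\Delta^H|\M F^0_\eta|+|\M F^1_\eta|\bigr)\bigr\|_{L^2(|\eta|\le2N)} .
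\end{align*}

\paragraph{Rates.} Put
\[
\Nc=T^{\frac1{2\beta+d+\kappa-2}},\qquad\Ng=n^{\frac1{2\beta+d+2\kappa-2}},\qquad\Nr=\bigl(T\Delta^{-1-2H}\bigr)^{\frac1{2\beta+d+2\kappa}},
\]
\[
\mathcal R_T=\Nc^{-\beta}+T^{H-1},\qquad\tau_H(T)=\max\{T^{-1/2},T^{H-1}\}\le\mathcal R_T .
\]

\paragraph{Estimators.} We take $k_0$ from Proposition~\ref{prop:stab} below. The estimator $\hat f_n$ minimizes $\cD(\M_n-\M_f)$ over $f\in\cC$ up to an error $1/T$, with $N=\Nc\wedge\Nr$. The estimator $\hat f_n^\nabla$ does the same for $\cD^\nabla$ over $\cC^\nabla$, with $N=\Nc\wedge\Ng$. By separability both can be chosen measurably in a countable set. They are functions of the sample once $T$ exceeds a constant $T_0$; for $T\le T_0$ we take a fixed element of the class. This construction extends the minimum distance estimators of \cite{PTV,HR}. The weights and the frequency-dependent lag are what make it optimal.

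\subsection{The response of the moments}

Let $f_0,f_1\in\cC$, and split $\gamma=f_1-f_0$ as $\gamma^{\mathrm a}+g$, with $\gamma^{\mathrm a}$ affine and $g$ compactly supported. Put
\[
\M=\M_{f_1}-\M_{f_0},\qquad\bar\rho=\int_0^1\rho_{f_0+\theta\gamma}\,d\theta,\qquad y(\xi)=\widehat{\dv g}(\xi)=i\xi\cdot\hat g(\xi),
\]
\[
\cS\varphi(\eta)=\int\jb{\xi-\eta}^{-d-3}|\varphi(\xi)|\,d\xi,\qquad\cT(\eta)=\cS\hat g(\eta)+|\gamma^{\mathrm a}|\jb\eta^{-d-3}.
\]
Let $\delta\in(0,1)$ be the exponent of Lemma~\ref{lem:two}. Finally let $b_t(\eta)=\jb\eta^\kappa\int_0^te^{-|\eta|^2u^{2H}/2}du$, so that $b_t(\eta)\asymp1$ for $\jb\eta^{-\kappa}\le t\le2$.

\begin{lemma}\label{lem:resp}
For all $\eta\in\R^d$,
\begin{align}
\bigl|\jb\eta^\kappa\M F^0_\eta+b_1(\eta)\,\widehat{\bar\rho\dv g}(\eta)\bigr|&\le C\bigl(\jb\eta^{-\delta}\cS y(\eta)+\cT(\eta)\bigr),\label{eq:resp0}\\
\bigl|\jb\eta^\kappa\M F^1_\eta-b_s(\eta)\,\widehat{\bar\rho g}(\eta)\bigr|&\le C\bigl(s^H\cS y(\eta)+(s^H+\jb\eta^{-\delta})\cT(\eta)\bigr).\label{eq:resp1}
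\end{align}
\end{lemma}

\begin{proof}
Let $Z$ be the stationary solution for $f_0+\theta\gamma$. Its difference quotients in $\theta$ solve contracting linear equations, and converge in every $L^q$ to $Y_t=\int_{-\infty}^tJ_{t,u}\gamma(Z_u)\,du$. Write $\Psi(G)=\E[i\eta\cdot Y_0\,e^{-i\eta\cdot Z_0}G]$. Then $\partial_\theta\E F^0_\eta(Z)=-\Psi(1)$, and
\begin{equation}\label{eq:three}
\partial_\theta\E F^1_\eta(Z)=-\Psi(Z_s-Z_0)+\E\bigl[e^{-i\eta\cdot Z_0}(J_{s,0}-\Id)Y_0\bigr]+\int_0^s\E\bigl[e^{-i\eta\cdot Z_0}J_{s,u}\gamma(Z_u)\bigr]du .
\end{equation}
By \eqref{eq:J} and \eqref{eq:one}, the affine part of $\gamma$ contributes $O(|\gamma^{\mathrm a}|\jb\eta^{1-p})$ to $\Psi(1)$, and $O(s^H|\gamma^{\mathrm a}|\jb\eta^{1-p})$ to \eqref{eq:three}. These terms are covered by $\cT$, so we may replace $\gamma$ by $g$.

Insert $g(Z_u)=(2\pi)^{-d}\int e^{i\xi\cdot Z_u}\hat g(\xi)\,d\xi$, and let $\Omega=1+|\xi-\eta|+|\eta|(|u|\wedge1)^H$. Since $p-1\ge(d+3)+(\kappa+1)$,
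\begin{equation}\label{eq:int}
\int_\R e^{-\lambda|u|}\,\Omega^{1-p}(|u|\wedge1)^{H\alpha}\,du\le C\jb\eta^{-\kappa-\alpha}\jb{\xi-\eta}^{-d-3},\qquad\alpha\in\{0,\delta\}.
\end{equation}
For $-1\le u\le0$ we have
\[
i\eta\cdot J_{0,u}\hat g(\xi)=y(\xi)+i(\eta-\xi)\cdot\hat g(\xi)+i\eta\cdot(J_{0,u}-\Id)\hat g(\xi),
\]
and $|\eta||u|\le\Omega$. For $u<-1$ we have $|\eta|\le\Omega$. So for every $u\le0$, by \eqref{eq:J},
\[
\bigl[\bigl(i\eta\cdot J_{0,u}\hat g(\xi)-\one_{\{u\ge-1\}}y(\xi)\bigr)G\bigr]_p\le Ce^{-\lambda|u|}\,\Omega\,|\hat g(\xi)|\,[G]_p .
\]
Lemma~\ref{lem:two}(a) and \eqref{eq:int} now give
\[
\Psi(G)=(2\pi)^{-d}\int y(\xi)\int_{-1}^0\E\bigl[e^{-i\eta\cdot Z_0+i\xi\cdot Z_u}G\bigr]du\,d\xi+O\bigl([G]_p\jb\eta^{-\kappa}\cS\hat g(\eta)\bigr).
\]
For $G=1$, apply Lemma~\ref{lem:two}(b) and \eqref{eq:int}, and integrate in $\theta$. This proves \eqref{eq:resp0}.

For $G=Z_s-Z_0$ the same formula bounds the first term of \eqref{eq:three} by $Cs^H\jb\eta^{-\kappa}(\cS y+\cS\hat g)$. The second term is $O(s\jb\eta^{-\kappa}\cS\hat g)$, and so is the error made by replacing $J_{s,u}$ with $\Id$ in the third. Lemma~\ref{lem:two}(b), applied to what remains, proves \eqref{eq:resp1}.
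\end{proof}

\subsection{Stability}

The remainder $s^H\cS y$ in \eqref{eq:resp1} may be much larger than the main term. We therefore control the divergence first, using \eqref{eq:resp0}.

\begin{proposition}[Stability]\label{prop:stab}
There are $k_0$, $\Delta_0>0$ and $C$ such that, for all $\Delta\le\Delta_0$, $N\ge1$ and $f_0,f_1\in\cC$,
\[
\|f_1-f_0\|_\BB\le C\bigl(\cD(\M_{f_1}-\M_{f_0})+N^{-\beta}\bigr).
\]
If $f_0,f_1\in\cC^\nabla$, the same holds with $\cD^\nabla$ in place of $\cD$.
\end{proposition}

\begin{proof}
In the general case put $\varepsilon=\Delta^H$ and $\cD_*=\cD(\M)$. In the gradient case put $\varepsilon=0$ and $\cD_*=\cD^\nabla(\M)$. Let
\[
w=\varepsilon+\jb\eta^{-1},\qquad\chi_N=1\wedge(2-|\eta|/N)_+,\qquad\mu=w\chi_N,\qquad E=\varepsilon\|g\|_0+\|g\|_{-\delta}+|\gamma^{\mathrm a}| .
\]
Since $\jb\eta^{-1}\le2\jb\xi^{-1}\jb{\xi-\eta}$, Young's inequality gives $\|(w+\jb\eta^{-\delta})\cT\|_{L^2}\le CE$.

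\medskip\noindent\textbf{(1) A commutator.} We have
\[
|\mu(\eta)-\mu(\xi)|\,|\xi|\le Cw(\xi)\jb{\xi-\eta}^2 .
\]
For $|\xi-\eta|\le\jb\xi/2$ this follows from $|\nabla\mu|\le Cw/\jb\cdot$. Otherwise it follows from $\mu\le2$ and $\jb\xi\le w(\xi)\jb\xi^2$. Hence, for every kernel $q=O(\jb\cdot^{-d-3})$,
\begin{equation}\label{eq:comm}
\|\mu\,(q*y)-q*(\mu y)\|_{L^2}\le C\|w\hat g\|_{L^2}\le CE,
\end{equation}
and the same holds with $|y|$ in place of $y$.

\medskip\noindent\textbf{(2) The divergence.} Define $h$ by $\hat h=\mu y$. Multiply \eqref{eq:resp0} by $\mu$. By \eqref{eq:one}, the bound \eqref{eq:comm} applies to the Fourier transform of $\bar\rho$ as well as to the kernel of $\cS$. Thus
\[
\|\bar\rho h\|_0\le C(\cD_*+\|h\|_{-\delta}+E).
\]
Let $\chi\in C_c^\infty(\BB)$ equal $1$ on $\{|x|\le R\}$. As $\dv g=\chi\dv g$, \eqref{eq:comm} gives $\|h-\chi h\|_0\le CE$. Lemma~\ref{lem:density} gives $\|\chi h\|_0\le C\|\bar\rho h\|_0$. Moreover $\|h\|_{-\delta}\le L^{-\delta}\|h\|_0+2L\|g\|_{-\delta}$ for every $L\ge1$. Taking $L$ large, we obtain
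\[
\|h\|_0\le C(\cD_*+E).
\]

\medskip\noindent\textbf{(3) The whole field.} In the gradient case $\hat g(\xi)$ is parallel to $\xi$, so $|\hat g|\le C|\hat h|$ for $1\le|\xi|\le N$. The frequencies above $N$ contribute at most $2RN^{-\beta}$. Therefore
\begin{equation}\label{eq:garding}
\|g\|_0\le C(\cD_*+E+N^{-\beta}).
\end{equation}
In the general case $s^H\asymp w$. Multiplying \eqref{eq:resp1} by $\chi_N$ and using \eqref{eq:comm}, we get
\[
\|\chi_N\widehat{\bar\rho g}\|_{L^2}\le C(\cD_*+\|h\|_0+E)\le C(\cD_*+E).
\]
By Lemma~\ref{lem:density} and Plancherel's theorem,
\[
c\|g\|_0^2\le\int\bar\rho|g|^2\le C\|g\|_0\bigl(\|\chi_N\widehat{\bar\rho g}\|_{L^2}+\|(1-\chi_N)\hat g\|_{L^2}\bigr),
\]
and \eqref{eq:garding} follows again.

\medskip\noindent\textbf{Conclusion.} With a constant $C_0$ independent of $k_0$, $\Delta$ and $N$,
\[
\|\gamma\|_\BB\le C_0\bigl(\cD_*+N^{-\beta}+\Delta^H\|\gamma\|_\BB+\|g\|_{-\delta}+|\gamma^{\mathrm a}|\bigr).
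\]
Take $k_0$ from Lemma~\ref{lem:compact} with $\epsilon=1/(4C_0)$, and then $\Delta_0\le1/k_0$ with $C_0\Delta_0^H\le\frac14$. The multiples of $\|\gamma\|_\BB$ on the right are absorbed by the left-hand side.
\end{proof}

\subsection{The stochastic error and the risk}

\begin{lemma}\label{lem:var}
Let $f\in\cC$ and $T\ge T_0$. For $F=F^0_\eta$ and for $F=s^{-H}F^1_\eta$,
\[
\|\M_nF-\M_fF\|_{L^2}\le C\bigl((s/T)^{1/2}+\jb\eta^{1-p}\tau_H(T)+\jb\eta e^{-\lambda T/4}\bigr).
\]
For $F=\Phi_k^\Delta$ with $k\le k_0$, the left-hand side is at most $C\tau_H(T)$.
\end{lemma}

\begin{proof}
Since $s^{-H}\le\jb\eta$, \eqref{eq:contr} shows that replacing $X$ by $Z$ in $\M_n$ costs at most $C\jb\eta e^{-\lambda T/4}$.

Let $D$ be the Malliavin derivative with respect to $W$. Differentiating the solution started at a finite time, and letting that time tend to $-\infty$, gives
\[
D_rZ_t=c_H(t-r)^{H-1/2}\Id+c_H\int_r^tJ_{t,u}\nabla f(Z_u)(u-r)^{H-1/2}du,\qquad r<t .
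\]
For $t>r+1$ this equals $J_{t,r+1}D_rZ_{r+1}+c_H(H-\frac12)\int_{r+1}^tJ_{t,u}(u-r)^{H-3/2}du$. So $[D_rZ_t]_p\le C\vartheta(t-r)$, where
\[
\vartheta(t)=t^{H-1/2}\quad(t\le1),\qquad\vartheta(t)=e^{-\lambda t}+|H-\tfrac12|\,t^{H-3/2}\quad(t>1).
\]

Put $\sigma(t)=\|\E[D_{-t}F(Z)\mid\cF_{-t}]\|_{L^2}$. By the Clark--Ocone formula \cite{Nualart}, $\int\sigma^2\le\E|F(Z)|^2\le C$, and the standard deviation of the average is at most $Cn^{-1}\|\sum_i\sigma(t_i-\cdot)\|_{L^2(\R)}$. If $I$ is an interval with $|I|\ge\Delta$, at most $n\wedge(2|I|/\Delta)$ of the translates of $\sigma\one_I$ overlap at any point. So $\sigma\one_I$ contributes at most
\begin{equation}\label{eq:piece}
C(1\wedge|I|/T)^{1/2}\|\sigma\|_{L^2(I)} .
\end{equation}
We have $\sigma(t)=0$ for $t<-s$, and $[-s,s]$ contributes $C(s/T)^{1/2}$. For $t\ge s$, $D_{-t}F(Z)=e^{-i\eta\cdot Z_0}G$ with $[G]_p\le C\jb\eta\vartheta(t)$. Lemma~\ref{lem:osc}, with a bump of scale $(t\wedge1)/2$ centred at $0$, gives
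\[
\sigma(t)\le C\jb\eta^{1-p}(t\wedge1)^{-Hp}\vartheta(t).
\]
On $[s,1]$ this is at most $Cst^{-3/2}$, because $\jb\eta^{-1}\le s^H$ and $H(p-1)\ge1$. Summing \eqref{eq:piece} over intervals of length $s$ gives $C(s/T)^{1/2}$. On $[1,\infty)$ we sum over dyadic intervals $[L,2L]$. There the $L^2$ norm of $\vartheta$ is $O(L^{H-1})$, and is exponentially small if $H=\frac12$. This gives $C\jb\eta^{1-p}\tau_H(T)$.

For $\Phi_k^\Delta$, the function $\sigma$ vanishes on $(-\infty,-C)$ and is $O(\vartheta)$ on $[1,\infty)$, and the same argument applies.
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $H\in(0,1)$, $d\ge1$ and $\beta\ge\frac32d+\frac1H+7$. For all $\Delta\le\Delta_0$ and $T=n\Delta\ge1$,
\[
\sup_{f\in\cC}\E_f\|\hat f_n-f\|_\BB^2\le C\bigl(\mathcal R_T+\Nr^{-\beta}\bigr)^2,\qquad
\sup_{f\in\cC^\nabla}\E_f\|\hat f_n^\nabla-f\|_\BB^2\le C\bigl(\mathcal R_T+\Ng^{-\beta}\bigr)^2 .
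\]
\end{theorem}

\begin{proof}
The class is bounded, so we may assume $T\ge T_0$. By the definition of $\hat f_n$ and Proposition~\ref{prop:stab},
\[
\|\hat f_n-f\|_\BB\le C\bigl(\cD(\M_n-\M_f)+N^{-\beta}+T^{-1}\bigr),
\]
and likewise for $\hat f_n^\nabla$. We apply Lemma~\ref{lem:var}. Its last two terms contribute $O(\tau_H(T))$, because $\jb\eta^{\kappa+1-p}\in L^2$ and $N\le T$. As $d+\kappa-2>0$, the squared contribution of its first term is bounded by a constant times
\begin{align*}
\frac1T\int_{|\eta|\le2N}\jb\eta^{2\kappa}s^{1+2H}d\eta&\le C\,\frac{N^{d+\kappa-2}}T+C\,\frac{\Delta^{1+2H}N^{d+2\kappa}}T&&\text{for }\cD,\\
\frac1T\int_{|\eta|\le2N}\jb\eta^{2\kappa-2}s\,d\eta&\le C\,\frac{N^{d+\kappa-2}}T+C\,\frac{N^{d+2\kappa-2}}n&&\text{for }\cD^\nabla .
\end{align*}
By the choice of $N$, both are $O(N^{-2\beta})$.
\end{proof}

\section{Continuous time observations}\label{sec:cont}

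From now on $\beta\ge\beta_0$, and we fix the integers $j=\lfloor\kappa\rfloor+2$ and $k=p_\beta-2-j$. Then $k\ge\beta-d/2-\kappa-5$, and \eqref{eq:beta0} gives
\begin{equation}\label{eq:k}
2kH\ge1,\qquad2k\ge(1-H)(2\beta+d+2\kappa).
\end{equation}
The \emph{minimax risk} over a class is $\inf_{\tilde f}\sup_f(\E_f\|\tilde f-f\|_\BB^2)^{1/2}$, where the infimum runs over all estimators based on the observations considered.

\subsection{Gradient and rotational waves}

Fix a cube $\mathsf Q$ of side $l_0$ and a function $\chi\in C_c^\infty(\{|x|<R\})$ equal to $1$ on $\mathsf Q$. Let $\Xi_N=(2\pi/l_0)\mathbb Z^d\cap[N,2N]^d$. For $N$ above a constant $N_0\ge1$, $|\Xi_N|\asymp N^d$. For $\xi\in\Xi_N$ define the \emph{gradient wave} and, if $d\ge2$, the \emph{rotational wave} by
\[
\gamma_\xi=\frac{-i}{|\xi|}\nabla(\chi e^{i\xi\cdot x}),\qquad
\gamma_\xi=\frac{-i}{(\xi_1^2+\xi_2^2)^{1/2}}(-\partial_2,\partial_1,0,\dots,0)(\chi e^{i\xi\cdot x}).
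\]
Both have the form $e^{i\xi\cdot x}a(x)$, where each derivative of $a$ is bounded uniformly in $\xi$. A rotational wave has zero divergence.

Let $F$ be a $C^1_b$ function of finitely many observed values $X_{u_i}$, with $|F|\le1$. Define the row vector $P_u=\sum_{u_i\ge u}\nabla_iF\,J_{u_i,u}$. Differentiating the equation, and then \eqref{eq:girsanov}, gives
\begin{equation}\label{eq:score}
\frac{d}{d\theta}\Big|_{\theta=0}\E_{f+\theta\operatorname{Re}\gamma}F=\operatorname{Re}\int_0^T\E[P_u\gamma(X_u)]\,du,\qquad\int_0^T\E[P_uv_u]\,du=\E[F\,M(v)],
\end{equation}
where $v$ is any linear combination of admissible processes. We say that the \emph{information along $\gamma$} is at most $\mathcal I$ if the square of the derivative in \eqref{eq:score} is at most $\mathcal I$, for all such $F$ and all $f\in\cC$.

\begin{lemma}\label{lem:assouad}
Let $N\ge N_0$. Suppose that the information is at most $CN^{2\beta+d}$ along all the waves $\gamma_\xi$, $\xi\in\Xi_N$, of one kind. Then the minimax risk over $\cC$ is at least $cN^{-\beta}$. For gradient waves the same holds over $\cC^\nabla$.
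\end{lemma}

\begin{proof}
Let $a_0=(\lambda+R)/2$ and $\alpha=c_0N^{-\beta-d/2}$. Put
\[
f_\epsilon(x)=-a_0x+\alpha\sum_{\xi\in\Xi_N}\epsilon_\xi\operatorname{Re}\gamma_\xi(x),\qquad\epsilon\in[0,1]^{\Xi_N}.
\]
An $l_0$-periodic trigonometric polynomial $q$ of degree $O(N)$ satisfies $\|\chi q\|_r\le C_rN^r\|q\|_{L^2(\mathsf Q)}$. This follows from Leibniz's rule for integer $r\ge0$, and by interpolation in general. Taking $r=\beta+1$ gives $\|f_\epsilon^{\mathrm c}\|_\beta\le Cc_0$. So $f_\epsilon$ belongs to the class if $c_0$ is small.

Integrate \eqref{eq:score} along an edge of the cube $[0,1]^{\Xi_N}$. The laws at two adjacent vertices are then within $Cc_0\le\frac12$ in total variation. Under this condition, Assouad's lemma \cite[Theorem~2.12]{Tsybakov} states that any estimator of the vertex has maximal expected Hamming error at least $|\Xi_N|/4$. On $\mathsf Q$ the field $\operatorname{Re}\gamma_\xi$ is a unit vector times $\cos(\xi\cdot x)$, so these fields are orthogonal in $L^2(\mathsf Q)$. The squared risk is therefore at least $c\alpha^2N^d\asymp N^{-2\beta}$.
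\end{proof}

\subsection{The minimax rate}

\begin{theorem}\label{thm:cont}
Let $H\in(0,1)$, $d\ge1$, $\beta\ge\beta_0$ and $T\ge1$. If $X$ is observed on $[0,T]$, the minimax risks over $\cC$ and over $\cC^\nabla$ are both of order $\mathcal R_T$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with a sufficiently small step. By \eqref{eq:score}, the information along a constant unit vector $e$ is at most $\|\one_{[0,T]}\|_*^2=cT^{2-2H}$. So the drifts $-a_0x$ and $-a_0x+c_0T^{H-1}e$ give laws within $\frac12$ in total variation, and the risk is at least $cT^{H-1}$. This also settles the case of bounded $T$.

Let now $T$ be large, $N=\Nc$, and let $\gamma$ be a gradient wave. The process $N^{-1}\gamma(X)\one_{[0,2]}$ is admissible. So by \eqref{eq:score} the information is at most $CN^2+2\E\|v\|_*^2$, where $v=\gamma(X)\one_{[2,T]}$. By Lemma~\ref{lem:assouad} it is enough to show that
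\[
\E\|v\|_*^2\le CTN^{2-\kappa}=CN^{2\beta+d}.
\]
For $H=\frac12$ this is clear. For $H>\frac12$, use \eqref{eq:norm} with $\E|v_t-v_u|^2\le C\min\{1,N^2|t-u|^{2H}\}$ on $[2,T]^2$. The other pairs contribute $O(T^{2-2H})=O(T)$.

Let $H<\frac12$ and $t,u\ge2$. The bumps of scale $\min\{|t-u|/4,1\}$ and direction $\xi/|\xi|$ centred at $t$ and at $u$ have disjoint supports. We may therefore apply \eqref{eq:ibp} $k$ times with each of them, and no factor involving $f$ is differentiated more than $k$ times. This gives
\[
|\E\,v_t\cdot\bar v_u|\le C\bigl(1+N(|t-u|\wedge1)^H\bigr)^{-2k}.
\]
By \eqref{eq:norm}, $\E\|v\|_*^2\le CTN^{2-\kappa}\bigl(1+(TN^\kappa)^{1-2H}N^{-2k}\bigr)$. Since $TN^\kappa\le N^{2\beta+d+2\kappa}$, the bracket is bounded by \eqref{eq:k}.
\end{proof}

\section{Discrete-time observations}\label{sec:disc}

We now observe $X_{t_0},\dots,X_{t_n}$, and $F$ is a function of these values. Fix a wave $\gamma=\gamma_\xi$, $\xi\in\Xi_N$, and assume $N\Delta^H\ge1$. Put
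\[
\Lambda=N\ \text{ for a gradient wave},\qquad\Lambda=\Delta^{-H}\ \text{ for a rotational wave}.
\]
Let $r_u$ be the distance from $u$ to the grid, and let $\omega_u=1+Nr_u^H$. We decrease $\Delta_0$, if necessary, so that $|J_{t,u}-\Id|\le\frac12$ whenever $0\le t-u\le\Delta_0$.

\subsection{A block identity for the score}

The next identity is of the type used by Gobet \cite{Gobet} for Markov diffusions. The point here is that the large factor $N$ disappears near the observation times when $\dv\gamma=0$. We call a functional of the path on a block $I$ \emph{regular} if it is bounded by $C$, together with its Fr\'echet derivatives up to order $j+k$ in the uniform norm.

\begin{lemma}\label{lem:block}
Let $u$ be an interior point of $I=[t_{i-1},t_i]$. There is a random variable $U_u$, not depending on $F$, such that $\E[P_u\gamma(X_u)]=\E[F\,U_u]$ and $\E[U_u\mid\cF_{t_{i-1}}]=0$. It has the form
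\[
U_u=\Lambda\,\omega_u\,e^{i\xi\cdot X_u}G_u,\qquad G_u=\alpha_0+\sum_{m=1}^d\alpha_m\,M(\Delta^{H-1}\one_Ie_m),
\]
where $(e_m)$ is the canonical basis and $\alpha_0,\dots,\alpha_d$ are regular.
\end{lemma}

\begin{proof}
Let $D^m$ be the derivative along the deterministic shift $v=\Delta^{-1}\one_Ie_m$. For $t\in I$,
\[
D^mX_t=S_te_m,\qquad S_t:=\frac1\Delta\int_{t_{i-1}}^tJ_{t,r}\,dr,\qquad\text{and}\qquad D^mF=P_{t_i}S_{t_i}e_m .
\]
Since $|S_{t_i}-\Id|\le\frac12$, we may set $Q_u=S_{t_i}^{-1}J_{t_i,u}$. Then $P_u\gamma(X_u)=\sum_mD^mF\,(Q_u\gamma(X_u))_m$. Gaussian integration by parts gives the first identity, with
\[
U_u=\sum_m\Bigl[(Q_u\gamma(X_u))_m\,M(\Delta^{-1}\one_Ie_m)-\bigl((D^mQ_u)\gamma(X_u)\bigr)_m\Bigr]-\operatorname{tr}\bigl(\nabla\gamma(X_u)S_uQ_u\bigr).
\]
The shifts do not affect $\cF_{t_{i-1}}$, so the same integration by parts gives the second identity.

The matrices $S_u$, $Q_u$ and $D^mQ_u$ involve at most two derivatives of $f$. They are regular because $j+k+2=p_\beta$. As $\Delta^{-H}\le\Lambda$, the sum over $m$ has the required form. So does the trace in the case of a gradient wave.

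Let $\gamma$ be rotational. The matrix $S_uQ_u$ equals $0$ at $u=t_{i-1}$ and $\Id$ at $u=t_i$, and $\Delta\,\partial_u(S_uQ_u)$ is regular. So $S_uQ_u$ is $0$ or $\Id$, plus $r_u/\Delta$ times a regular matrix. Since $\operatorname{tr}\nabla\gamma=0$, the trace is $e^{i\xi\cdot X_u}Nr_u/\Delta$ times a regular functional. Finally $Nr_u/\Delta\le N(r_u/\Delta)^H\le\Lambda\omega_u$.
\end{proof}

\subsection{The information in the sample}

\begin{proposition}\label{prop:info}
Let $N\ge N_0$, $N^{-\kappa}\le\Delta\le\Delta_0$, $T\ge3$ and $n\le N^{2\beta+d+2\kappa}$. The information in the sample along $\gamma$ is at most $C(N^2+n\Lambda^2N^{-2\kappa})$.
\end{proposition}

\begin{proof}
Let $t_*$ be the first grid point in $[2,3]$. As in Section~\ref{sec:cont}, the interval $[0,t_*]$ contributes $O(N)$ to the derivative in \eqref{eq:score}. From now on $u>t_*$.

\medskip\noindent\textbf{(1) Averaging between observations.} Suppose $Nr_u^H\ge1$. Let $\ell$ be the bump with centre $u$, scale $r_u/2$ and direction $\xi/|\xi|$. It is supported inside the block $I=[t_{i-1},t_i]$ containing $u$. So \eqref{eq:ibp} applies both to the $\sigma$-field of the sample and to $\cF_{t_{i-1}}$. Applying it $j$ times, we may replace $U_u$ in both identities of Lemma~\ref{lem:block} by
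\[
\tilde U_u=\Lambda\,\omega_u^{1-j}e^{i\xi\cdot X_u}\tilde G_u,
\]
where $\tilde G_u$ is a bounded multiple of $\mathcal A_\ell^jG_u$. If $Nr_u^H<1$ we keep $\tilde U_u=U_u$, which has the same form. Since $j-1>\kappa$,
\begin{equation}\label{eq:cell}
\int_I\omega_u^{1-j}du\le CN^{-\kappa}.
\end{equation}
By \eqref{eq:rules}, $\tilde G_u$ is a polynomial, of bounded degree and with bounded coefficients, in derivatives of the $\alpha_m$ and in variables $M(v)$ and $\langle v,v'\rangle_*$. The processes $v,v'$ are admissible, vanish outside $I$, and have $L^1(\R)$ norm $O(\Delta^H)$. In particular $\|\tilde G_u\|_{L^2}\le C$.

\medskip\noindent\textbf{(2) Distant blocks.} Let $u\in I$, and let $u'$ lie in the block $I'=I+l\Delta$, where $l\ge4$. We claim that
\begin{equation}\label{eq:pair}
\Bigl|\E\Bigl[e^{i\xi\cdot(X_u-X_{u'})}\tilde G_u\overline{\tilde G_{u'}}\Bigr]\Bigr|\le Cl^{-H}\bigl(l^{-2kH}+N^{-2k}\bigr).
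\end{equation}
Let $\bar t=(u+u')/2$. This time precedes $I'$ and is at distance at least $cl\Delta$ from $I$. Let $M^+(v)$ and $\langle v,v'\rangle^+$ be the parts over $(\bar t,\infty)$ of the integrals defining $M(v)$ and $\langle v,v'\rangle_*$. Call them \emph{tail factors} if $v$ vanishes outside $I$, $\|v\|_{L^1(\R)}\le C\Delta^H$, and $v'$ is admissible. By \eqref{eq:tail}, a tail factor is $O(l^{-H})$ in every $L^q$.

Split each $M(v)$ in $\tilde G_u$ at time $\bar t$. This gives $\tilde G_u=G^-+G^+$, where $G^-$ is $\cF_{\bar t}$-measurable and every monomial of $G^+$ contains a tail factor. The term $G^-$ contributes nothing to \eqref{eq:pair}, because $\E[\tilde U_{u'}\mid\cF_{\bar t}]=0$.

For $G^+$, let $\ell_1,\ell_2$ be the bumps with direction $\xi/|\xi|$ and scale $r=\min\{(u'-u)/4,1\}$, centred at $u$ and $u'$. They are supported in $(0,\bar t)$ and $(\bar t,\infty)$ respectively. Applying \eqref{eq:ibp} $k$ times with each bounds the left-hand side of \eqref{eq:pair} by
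\[
(Nr^H)^{-2k}\,\E\Bigl|\mathcal A_{\ell_2}^k\mathcal A_{\ell_1}^k\bigl(G^+\overline{\tilde G_{u'}}\bigr)\Bigr| .
\]
Each functional $\alpha_m$ and each process $v$ in this expression depends on the path on one side of $\bar t$ only. So it is differentiated at most $j+k$ times, and all the factors are bounded in every $L^q$. Moreover $\partial_\ell M^+(v)=M^+(\partial_\ell v)+\langle v,v^\ell\rangle^+$ for every bump $\ell$. Together with Leibniz's rule for $\langle v,v'\rangle^+$, this shows that the derivative of a tail factor is a sum of tail factors. Every monomial thus keeps a tail factor, and the expectation is $O(l^{-H})$. Since $N\Delta^H\ge1$, we have $Nr^H\ge c\min\{l^H,N\}$. This proves \eqref{eq:pair}.

\medskip\noindent\textbf{Conclusion.} For $l\le3$ use the Cauchy--Schwarz inequality. By \eqref{eq:cell}, \eqref{eq:pair} and \eqref{eq:k},
\[
\E\Bigl|\int_{t_*}^T\tilde U_u\,du\Bigr|^2\le Cn\Lambda^2N^{-2\kappa}\bigl(1+n^{1-H}N^{-2k}\bigr)\le Cn\Lambda^2N^{-2\kappa}.
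\]
The contribution of $[t_*,T]$ to \eqref{eq:score} is $\operatorname{Re}\E[F\int_{t_*}^T\tilde U_u\,du]$, and $|F|\le1$.
\end{proof}

\subsection{Minimax rates}

\begin{theorem}[Minimax rates, discrete case]\label{thm:main}
Let $H\in(0,1)$, $d\ge1$, $0<\lambda<R$ and $\beta\ge\beta_0$. There is $\Delta_0>0$, depending only on these parameters, such that the following holds uniformly in $0<\Delta\le\Delta_0$ and $T=n\Delta\ge1$. The infima run over all estimators based on $X_{t_0},\dots,X_{t_n}$.
\begin{enumerate}
\item[(i)] If $d\ge2$,
\[
\inf_{\tilde f}\sup_{f\in\cC}\bigl(\E_f\|\tilde f-f\|_\BB^2\bigr)^{1/2}\asymp T^{-\frac{\beta}{2\beta+d+1/H-2}}+T^{H-1}+\Bigl(\frac{\Delta^{1+2H}}T\Bigr)^{\frac{\beta}{2\beta+d+2/H}} .
\]
\item[(ii)] For every $d\ge1$,
\[
\inf_{\tilde f}\sup_{f\in\cC^\nabla}\bigl(\E_f\|\tilde f-f\|_\BB^2\bigr)^{1/2}\asymp T^{-\frac{\beta}{2\beta+d+1/H-2}}+T^{H-1}+n^{-\frac{\beta}{2\beta+d+2/H-2}} .
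\]
\end{enumerate}
These rates are attained by $\hat f_n$ and $\hat f_n^\nabla$ respectively.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. The sample is a function of the continuous record, so both risks are at least $c\mathcal R_T$ by Theorem~\ref{thm:cont}.

In case (i) take $N=\Nr$ and rotational waves. In case (ii) take $N=\Ng$ and gradient waves. It remains to prove the lower bound $cN^{-\beta}$, and we may assume that $N<\Nc$ and that $T$, hence $N$, is large. By the definitions,
\begin{equation}\label{eq:balance}
N^{2\beta+d}=n\Lambda^2N^{-2\kappa}=TN^{2-\kappa}(\Delta N^\kappa)^{-\nu},
\end{equation}
with $\nu=1+2H$ in case (i) and $\nu=1$ in case (ii). The condition $N<\Nc$ means $N^{2\beta+d}<TN^{2-\kappa}$, so $\Delta N^\kappa>1$. Also $n\le N^{2\beta+d+2\kappa}$, because $\Lambda\ge1$. Proposition~\ref{prop:info} now bounds the information by $CN^{2\beta+d}$, and Lemma~\ref{lem:assouad} concludes.
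\end{proof}

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, the following holds.
\begin{enumerate}
\item[(i)] For a fixed step $\Delta\le\Delta_0$ and $n\to\infty$, the minimax rate is $n^{-\beta/(2\beta+d+2/H)}+n^{H-1}$ over $\cC$ if $d\ge2$, and $n^{-\beta/(2\beta+d+2/H-2)}+n^{H-1}$ over $\cC^\nabla$.
\item[(ii)] Let $H\le\frac12$, $\Delta_n\le\Delta_0$ and $T_n=n\Delta_n\to\infty$. For either class, the sample gives the same minimax rate as the continuous record if and only if $T_n\Delta_n^{1+H(2\beta+d-2)}=O(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $T\asymp n$, and the first term in Theorem~\ref{thm:main} is dominated by the third. In (ii), $\mathcal R_T\asymp\Nc^{-\beta}$. By \eqref{eq:balance}, $\Nr/\Nc$ and $\Ng/\Nc$ are negative powers of $\Delta\Nc^\kappa$. Finally $(\Delta\Nc^\kappa)^{1+H(2\beta+d-2)}=T\Delta^{1+H(2\beta+d-2)}$.
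\end{proof}

\section{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{theorem}{subsection}

This appendix uses only the assumptions of Section~\ref{sec:class}.

\subsection{The two-point law of the stationary process}

\begin{lemma}\label{lem:two}
Let $f\in\cC$, $u\ne0$ and $\Omega=1+|\xi-\eta|+|\eta|(|u|\wedge1)^H$.
\begin{enumerate}
\item[(a)] We have $|\E[e^{-i\eta\cdot Z_0+i\xi\cdot Z_u}G]|\le C\Omega^{-p}[G]_p$. In particular, taking $\xi=0$,
\begin{equation}\label{eq:one}
|\E[e^{-i\eta\cdot Z_0}G]|\le C\jb\eta^{-p}[G]_p .
\end{equation}
\item[(b)] There is $\delta=\delta(H,d)\in(0,1)$ such that, for $|u|\le2$,
\[
\Bigl|\E e^{-i\eta\cdot Z_0+i\xi\cdot Z_u}-e^{-|\eta|^2|u|^{2H}/2}\,\E e^{-i(\eta-\xi)\cdot Z_0}\Bigr|\le C\Omega^{1-p}|u|^{H\delta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We apply Lemma~\ref{lem:osc}, choosing the direction of the bump to maximize $|\omega|$. A bump centred at $0$ with scale $(|u|\wedge1)/2$ gives $|\omega|\asymp|\eta|(|u|\wedge1)^H$. If $|u|\le1$, a bump centred at $0$ with scale $1$ gives $|\omega|=|\xi-\eta|$. If $|u|>1$, a bump centred at $u$ with scale $\frac12$ gives $|\omega|\asymp|\xi|$. For one of these choices $1+|\omega|\ge c\Omega$.

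(b) By (a), both terms are $O(\Omega^{-p})$, so we may assume $|u|\le\frac14$. Put $u_*=-|u|^{1/2}$ and $B'=\int_{u_*}^\infty K(u,r)\,dW_r$. Then $B'$ is independent of $Z_{u_*}$. Since $|K(u,r)|\le C|u||r|^{H-3/2}$ for $r<u_*$,
\[
\|Z_u-Z_{u_*}\|_{L^2}\le C|u|^{H/2},\qquad\|Z_u-Z_0-B'\|_{L^2}+\|B^H_u-B'\|_{L^2}\le C|u|^{H+(1-H)/2}.
\]
The phase equals $(\xi-\eta)\cdot Z_u+\eta\cdot(Z_u-Z_0)$. Replacing it by $(\xi-\eta)\cdot Z_{u_*}+\eta\cdot B'$ shows that the difference in (b) is at most $C\Omega|u|^{\delta_0}$, where $\delta_0=\frac12\min\{H,1-H\}$. Take the geometric mean of this bound and of $C\Omega^{-p}$, with weights $\frac1{p+1}$ and $\frac p{p+1}$. This gives (b) with $\delta=\delta_0/(H(p+1))$.
\end{proof}

Smoothness and positivity of the stationary density are studied in \cite{LPS}. We need bounds that are uniform over the class, and we give a direct proof.

\begin{lemma}\label{lem:density}
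The law of $Z_0^f$ has a density $\rho_f$. Uniformly in $f\in\cC$, we have $|\rho_f|+|\nabla\rho_f|\le C$ on $\R^d$ and $\rho_f\ge c$ on $\BB$.
\end{lemma}

\begin{proof}
Existence and the upper bounds follow from \eqref{eq:one}, since $p>d+1$. Choose $L\ge2R$ such that $|Z_0|\le L$ with probability at least $\frac34$. For $z\in\R^d$ with $|z|\le2L$, put $v^z=z\dot\zeta-f(Z+z\zeta)+f(Z)$. Both $v^z$ and $(v^z-v^{z'})/|z-z'|$ are admissible. So $z\mapsto\log\mathcal E(v^z)$ is Lipschitz in every $L^q$, and Kolmogorov's criterion gives $\E\sup_z|\log\mathcal E(v^z)|\le C$. Hence, with probability at least $\frac12$, both $|Z_0|\le L$ and $\inf_z\mathcal E(v^z)\ge c$. For $\varphi\ge0$ supported in $\BB$, \eqref{eq:girsanov} gives
\[
\int_{|z|\le2L}\E\varphi(Z_0)\,dz=\E\int_{|z|\le2L}\varphi(Z_0+z)\,\mathcal E(v^z)\,dz\ge\frac c2\int\varphi .\qedhere
\]
\end{proof}

\subsection{Identification of the low frequencies}

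The next proof follows the compactness--uniqueness pattern familiar from elliptic equations. Uniqueness comes from the independence of the increments of $W$ from the past of the path.

\begin{lemma}\label{lem:compact}
For every $\epsilon>0$ there is $k_0$ with the following property. For all $\Delta\le1/k_0$ and $f_0,f_1\in\cC$, with $\gamma=f_1-f_0=\gamma^{\mathrm a}+g$,
\[
\|g\|_{-\delta}+|\gamma^{\mathrm a}|\le\epsilon\|\gamma\|_\BB+k_0\sum_{k\le k_0}\bigl|(\M_{f_1}-\M_{f_0})\Phi_k^\Delta\bigr| .
\]
\end{lemma}

\begin{proof}
Suppose that for each $m$ the inequality with $k_0=m$ fails for some $\Delta_m\le1/m$ and $f_0^m,f_1^m$. Put
\[
\alpha_m=\|f_1^m-f_0^m\|_\BB,\qquad\gamma_m=\frac{f_1^m-f_0^m}{\alpha_m}=\gamma_m^{\mathrm a}+g_m,\qquad\mathcal L_m=\frac{\M_{f_1^m}-\M_{f_0^m}}{\alpha_m}.
\]
Then $\|g_m\|_{-\delta}+|\gamma_m^{\mathrm a}|>\epsilon$, and $\mathcal L_m\Phi_k^{\Delta_m}\to0$ for each $k$.

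\medskip\noindent\textbf{(1) Passage to the limit.} Along a subsequence, $f_i^m\to f_i\in\cC$ for $i=0,1$, with uniform convergence of the first derivatives. By \eqref{eq:contr}, the stationary solutions $Z^{i,m}_t$ converge to $Z^i_t$ in every $L^q$. Put
\[
Y^m=(Z^{1,m}-Z^{0,m})/\alpha_m,\qquad V^m=\gamma_m(Z^{1,m}).
\]
By Lemma~\ref{lem:density}, \eqref{eq:contr} and the equation, $V_t^m$, $Y_t^m$ and $\frac d{dt}Y_t^m$ are bounded in $L^2$. Along a further subsequence $Y_0^m$ and $V_0^m$ converge weakly in $L^2$. Applying the time shifts of the noise, we obtain weak limits $Y_t$ and $V_t$ for all $t$. These are stationary, $L^2$-continuous processes.

Let $\Phi$ be a $C^1$ function of finitely many values of the path, with gradient of polynomial growth. Then
\[
\mathcal L_m\Phi\longrightarrow\mathcal L\Phi:=\int_0^1\E\bigl[\Phi'\bigl(Z^0+\theta(Z^1-Z^0)\bigr)Y\bigr]\,d\theta .
\]
Since $Y^m$ and $Z^{i,m}$ are equicontinuous in time in $L^2$, we also have $\mathcal L_m\Phi_k^{\Delta_m}\to\mathcal L\Phi_k$. So $\mathcal L\Phi_k=0$ for every $k$. By continuity and stationarity this extends to all real frequencies and times. Fourier inversion, truncation and mollification then give $\mathcal L\Phi=0$ for all $\Phi$ as above.

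\medskip\noindent\textbf{(2) Orthogonality to the past.} For real $\psi\in C_c^\infty(\R)$ put $\varphi=\cK^*\dot\psi$ and $U(\psi)=\int\varphi_tV_t\,dt$. The function $\varphi$ vanishes to the right of the support of $\psi$, and $|\varphi_t|+|\dot\varphi_t|\le C_\psi\jb t^{-3/2-H}$.

Let $\psi$ be supported in $(t^*,\infty)$, and let $G$ be a $C_b^1$ function of finitely many values of the path before $t^*$. Consider
\[
\Phi^m(x)=G(x)\int\bigl(\dot\varphi_tx_t+\varphi_tf_0^m(x_t)\bigr)\,dt .
\]
By step (1) for each $t$, and by dominated convergence, $\mathcal L_m\Phi^m\to0$. On the other hand, the equation shows that the integral equals $-\int\dot\psi\,dW$ for $x=Z^{0,m}$, and $-\int\dot\psi\,dW-\alpha_m\int\varphi_tV_t^m\,dt$ for $x=Z^{1,m}$. Since $\int\dot\psi\,dW$ is centred and independent of $\cF_{t^*}$,
\[
\mathcal L_m\Phi^m=-\E\Bigl[G(Z^{1,m})\int\varphi_tV^m_t\,dt\Bigr].
\]
Hence $\E[G(Z^1)U(\psi)]=0$.

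The variable $V_t$ is a function of the increments of $B^H$ before $t$, and these are functions of $(Z^1_u)_{u\le t}$. It follows that $\E[U(\psi_1)\cdot U(\psi_2)]=0$ whenever the support of $\psi_1$ lies strictly to the left of that of $\psi_2$.

\medskip\noindent\textbf{(3) The limit vanishes.} Let $\mathsf m$ be the spectral measure of $t\mapsto\E[V_t\cdot V_0]$. It is finite, and
\[
\E[U(\psi_1)\cdot U(\psi_2)]=c\int\hat\psi_1\overline{\hat\psi_2}\,|\omega|^{1+2H}\,\mathsf m(d\omega).
\]
By step (2), the Fourier transform of $|\omega|^{1+2H}\mathsf m(d\omega)$ is supported at the origin. So this measure has a polynomial density $q\ge0$, and $\int q(\omega)|\omega|^{-1-2H}d\omega<\infty$. Integrability at infinity forces $\deg q<2$, so $q$ is constant. Integrability at $0$ then forces $q=0$. Thus $\mathsf m$ is carried by $\{0\}$, and $V_t$ does not depend on $t$. By ergodicity of the noise, $V$ is deterministic.

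Stationarity gives $\E f_i^m(Z_0^{i,m})=0$. Therefore $\E V_0^m=-\mathcal L_m[f_0^m(x_0)]\to0$, and $V=0$.

\medskip\noindent\textbf{Conclusion.} Along a subsequence, $\gamma_m$ converges weakly in $L^2(\BB)$ to some $\gamma_\infty$. By Lemma~\ref{lem:density} we may also assume that $\rho_{f_1^m}$ converges uniformly on $\BB$ to a function $\rho\ge c$. For $\chi\in C_c^\infty(\BB)$,
\[
\int\chi\,\gamma_\infty\,\rho=\lim_m\E[\chi(Z_0^{1,m})V_0^m]=0 .
\]
So $\gamma_\infty=0$. Restricting to $R<|x|<2R$ gives $|\gamma_m^{\mathrm a}|\to0$. Then $g_m\to0$ weakly in $L^2$, with supports in a fixed ball, so $\|g_m\|_{-\delta}\to0$ by Rellich's theorem. This is a contradiction.
\end{proof}

\end{document}
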